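# Unbiased Identification with Alternative Data: A Coprimality Criterion for Stationary Scalar Systems Reported at a Positive Rate

Claude

*Autonomous unpublished manuscript*

We study exact unbiased estimation in a stationary Gaussian linear system whose hidden state (e.g. daily revenue) is seen through a noisy daily proxy and through occasional exact totals (e.g. quarterly reports). Fleder and Shah gave unbiased estimators for the two observation parameters of this model, but not for the transition matrix $A$ or the process noise covariance $Q$. We show that whether this can be improved depends on the arithmetic of the reporting calendar.

If the lengths of the reporting periods share a factor, then neither $A$ nor $Q$ has an unbiased estimator, in any dimension and from any finite number of reports. Conversely, suppose the state is scalar, reports arrive at a positive rate, and the lengths have greatest common divisor one. We then construct unbiased, finite-variance estimators of $A$ and $Q$ from finitely many reports of one trajectory. For a scalar state, unbiased estimation is thus impossible with quarters of 90 days and possible with quarters of 90, 91, 92 and 92 days. An example shows that the converse fails in every dimension above one.

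**Keywords:** Alternative Data; Linear Systems; System Identification; Unbiased Estimation; Temporal Aggregation

## 1 INTRODUCTION

Credit card panels and other alternative data give a frequent but noisy view of a company's revenue. Public filings give exact totals a few times a year. Fleder and Shah [4] model the two sources as one linear system, with transition matrix $A$, observation matrix $C$, and noise covariances $Q$ and $R$. They observe that regressing proxy totals on reported totals estimates $C$ and $R$ without bias. Their Table 1 lists their estimators of $A$ and $Q$ as not unbiased.

The goal of this work is to decide whether any estimator can improve those two entries. The answer turns on the lengths of the reporting periods, which we call *gaps*.

**Contributions.** Our three results concern the stationary, zero-mean Gaussian model.

First, if the gaps share a factor, then no diagonal entry of $A$ or $Q$ has an unbiased estimator. This covers equal quarters, the design for which the estimators in [4] were derived. The obstruction is that white noise and a formal system with a root of unity as its coefficient give the same covariance of reports. An unbiased estimator would have to tell them apart.

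Second, for a scalar state and a positive reporting rate, a common factor is the only obstruction. When the gaps are coprime, we construct unbiased estimators that are rational functions of finitely many reports. For cyclic or Bernoulli calendars, their variance after $k$ reports can be made $O(1/k)$ at each parameter value.

Third, we show where the construction stops. Let all gaps equal $N\ge4$, except one that equals $N+1$. For a scalar state, every unbiased estimator of $A$ has worst-case variance above $N^2$, however many reports it uses. In higher dimensions no unbiased estimator of $A$ exists.

**Related System Identification Work.** Palm and Nijman [13] study identification from temporal aggregates. Mlikota [11] characterizes the identified set of a periodically aggregated autoregression, and his Proposition 7 implies that a first-order coefficient is identified from the totals alone. So our scalar impossibility result is not a failure of identification. Anderson et al. [1] prove generic identifiability for mixed-frequency vector autoregressions, and Koelbl et al. [8] study estimators for them. Coprime spacings are a known remedy for aliasing in signal processing [16]. We know of no earlier result that relates a reporting calendar to the existence of unbiased estimators.

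**Related Unbiased Estimation Work.** For directly observed autoregressions, classical work gives bias expansions [7] and median-unbiased estimators [2]. Known obstructions to mean-unbiasedness include singular problems [10], points where identification fails [6], and estimators confined to a compact parameter set [15]. Our negative results rest on analytic continuation of expectations, a classical tool for exponential families [9]. The new step is a closed loop of complex covariances that the calendar creates.

Andrews and Armstrong [3] estimate a ratio by multiplying an unbiased estimator of a reciprocal by an independent numerator. We also divide in this spirit, but our numerator and denominator are dependent. We remove the dependence by an exact extrapolation, using repeated patterns of dates supplied by Roth's theorem [14].

**Outline.** Section 2 gives the model, and Section 3 states the theorems. Section 4 applies them to three calendars, and Section 5 concludes. All proofs are in the Appendix.

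## 2 MODEL AND PROBLEM STATEMENT

### 2.1 Model

*Alternative Data Input:* The state $x_t\in\mathbb R^n$ and the proxy $y_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with independent noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$. The state is stationary. The parameter $\theta=(A,C,Q,R)$ ranges over the set $\Theta$ on which $A$ has spectral radius below one and $Q,R$ are diagonal and positive definite.

*Quarterly Reports Input:* A *calendar* is a known sequence of integers $0=t_0<t_1<\cdots$. Put $I_i=\{t_{i-1}+1,\dots,t_i\}$. The $i$-th gap and report are
$$N_i=t_i-t_{i-1},\qquad S_i=\sum_{t\in I_i}x_t. \tag{2}$$
The calendar is *coprime* if $\gcd(N_1,N_2,\dots)=1$. It has *positive rate* if its set of dates has positive upper density.

**Model Justification.** This is the model of [4] with an arbitrary calendar. The initial law is left open there, and the consistency proofs treat the state as stationary. Our negative results apply to any larger model that includes the stationary start.

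### 2.2 Unbiased System Identification

An *estimator from $k$ reports* is a measurable real function $g$ of $S_1,\dots,S_k$ and $y_1,\dots,y_{t_k}$. It is *unbiased for $f$ on $\mathcal U\subseteq\Theta$* if $\mathbb E_\theta|g|<\infty$ and $\mathbb E_\theta g=f(\theta)$ for all $\theta\in\mathcal U$.

A *cone* is a nonempty open subset of $\Theta$ that is closed under the changes of units $(Q,R)\mapsto(sQ,sR)$, $s>0$. For $m\ge n$, the restrictions of [4], namely $A\ne0$ and $C$ left-invertible, define a cone. So does knowing $A$, $C$ and the ratios of the noise variances to within any positive tolerance.

**Goal:** Determine the calendars for which $A$ and $Q$ have unbiased estimators.

## 3 MAIN RESULTS

| Calendar | $n=1$ | $n\ge2$ |
|---|---|---|
| Gaps share a factor | None | None |
| Coprime, positive rate | Exists, finite variance | None for some calendars |
| Coprime and cyclic, or Bernoulli | Exists, variance $O(1/k)$ | Not settled here |
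| Gaps $N\ge4$, one gap $N+1$ | Exists, worst-case variance $>N^2$ | None |

Table 1. Unbiased estimators of $A$ from sufficiently many reports.

### 3.1 Gaps with a Common Factor

**3.1.1 Definitions.** For complex $a$, define the $k\times k$ matrices
$$G_{ij}(a)=\sum_{s\in I_i}\sum_{t\in I_j}a^{|s-t|},\qquad H(a)=\frac{1-a}{1+a}\,G(a).$$
When $n=1$, the reports have covariance $\Gamma G(A)=FH(A)$, where $\Gamma=Q/(1-A^2)$ and $F=Q/(1-A)^2$. With $\kappa=a/(1-a^2)$, summing geometric series gives
$$H_{ii}=N_i-2\kappa(1-a^{N_i}),\qquad H_{ij}=\kappa\,a^{t_{j-1}-t_i}(1-a^{N_i})(1-a^{N_j})\quad(i<j). \tag{3}$$

**3.1.2 Formal Results.**

**THEOREM 3.1 (COMMON FACTOR).** *Let $n,m,k\ge1$ and suppose $\gcd(N_1,\dots,N_k)>1$. Then no estimator from $k$ reports is unbiased on any cone for a diagonal entry of $Q$, or for a positive integer power of a diagonal entry of $A$.*

### 3.2 Coprime Gaps

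**3.2.1 Estimator Definitions.** Let $n=1$, and let the target be a monomial $\varphi=A^sQ^p$. For a sufficiently large integer $j$, put $r=j+p$ and $L=4(j+r)+1$. The Appendix constructs three ingredients, with coefficients that do not depend on $\theta$.

1. A nondegenerate Gaussian vector $X\in\mathbb R^L$ that is linear in the reports. For $\xi\in\mathbb R^L$, write $V_\xi=\operatorname{Var}_\theta(\xi'X)$.
2. A polynomial $M_\xi$, homogeneous of degree $2j$ in $\xi$ and of degree $2r$ in the reports, with $\mathbb E_\theta M_\xi=\varphi V_\xi^j$.
3. For $j\le l\le j+r$, a polynomial $Z_{l,\xi}$ in $\xi$ and the reports, homogeneous of degree $2(l-j)$ in $\xi$, with $\mathbb E_\theta[Z_{l,\xi}\mid\mathcal F_\tau]=V_\xi^{l-j}$.

Here $\mathcal F_\tau=\sigma(x_t:t\le\tau)$, and $\tau$ is the last day used by $X$ and $M_\xi$. Expand $M_\xi Z_{l,\xi}=\sum_{|\alpha|=2l}P_{l,\alpha}\xi^\alpha$ and define
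$$T_l=\frac{(-1)^{l+1}}{2^{l-1}(l-1)!}\sum_{|\alpha|=2l}P_{l,\alpha}\;\partial_x^\alpha\log|x|\Big|_{x=X},\qquad \hat\varphi=\sum_{l=j}^{j+r}T_l\prod_{\substack{h=j\\h\ne l}}^{j+r}\frac{h}{h-l}. \tag{4}$$

**3.2.2 Formal Results.**

**THEOREM 3.2 (COPRIME GAPS).** *Let $n=1$, and let the calendar be coprime with positive rate. For every real polynomial $f(A,Q)$ there are a finite $k$ and a rational function of $S_1,\dots,S_k$ that is unbiased for $f$ on $\Theta$ and has finite variance at every $\theta$.*

Together, the two theorems give the criterion. For a scalar state and a positive rate, $A$ has an unbiased estimator from finitely many reports if and only if the calendar is coprime. The same holds for $Q$.

**THEOREM 3.3 (UNBIASED AND CONSISTENT).** *Let $n=1$, and let the gaps be coprime and repeat cyclically. For all large $k$, each of $A,C,Q,R$ has an estimator from $k$ reports that is unbiased on $\Theta$, with variance $O(1/k)$ at each fixed $\theta$. The same holds for almost every calendar obtained by reporting on each day independently with probability $\lambda\in(0,1]$, independently of the system.*

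We do not use the consistency claim for $\hat A$ in [4, Theorem 3.3], which overlooks noise in the regressor. For $m=n=1$ and gaps equal to 2, that estimator asymptotically regresses $x_{2i}-v_{2i-1}/C$ on $x_{2i-1}-v_{2i}/C$. Its limit is $A\Gamma/(\Gamma+R/C^2)$.

### 3.3 Limits of the Construction

**THEOREM 3.4 (ONE LONG QUARTER).** *Let $N\ge4$. Suppose one gap equals $N+1$ and all others equal $N$. For every $m$ and $k$:*

*(a) If $n=1$, any estimator from $k$ reports that is unbiased for $A$ on a cone has variance greater than $N^2$ at some $\theta\in\Theta$ with $A\ne0$ and $C\ne0$.*

*(b) If $n\ge2$, no estimator from $k$ reports is unbiased for $A_{12}$ on any cone.*

## 4 EXAMPLES

### 4.1 Equal Quarters

*Data:* Daily states with 90-day quarters, or weekly states with 13-week quarters.

*Findings:* By Theorem 3.1, neither $A$ nor $Q$ has an unbiased estimator. The two negative entries in the "Unbiased" column of [4, Table 1] cannot be changed.

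### 4.2 Calendar Quarters

*Data:* A scalar daily state with gaps $90,91,92,92$, repeated each year.

*Findings:* By Theorem 3.3, all four parameters have unbiased and consistent estimators once enough reports have arrived. With a report every two days, which is about 45 times as often, $A$ and $Q$ have no unbiased estimator.

### 4.3 One Extra Day

*Data:* The running total starts with day 0, as in [4], and is reported on days $90,180,\dots$. The first gap is then 91.

*Findings:* For a scalar state, the extra day makes unbiased estimation possible. By Theorem 3.4, every unbiased estimator of $A\in(-1,1)$ then has worst-case standard deviation above 90.

## 5 CONCLUSION

For a stationary scalar Gaussian system reported at a positive rate, the dynamics can be estimated without bias exactly when the gaps are coprime. Coprimality is necessary in every dimension, and it is not sufficient above dimension one.

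The construction is an existence result. We do not bound the number of reports it needs or the constant in its variance, and we do not propose it for practice. Finding those bounds, and the exact criterion for vector states, remains open.

## A APPENDIX

Section A.1 proves the negative results, and Section A.2 proves the positive ones. Both use the following Fourier series identity. For real $\eta$ and complex $|a|<1$,
$$\eta'G(a)\eta=\frac{1-a^2}{2\pi}\int_{-\pi}^{\pi}\frac{|\hat\eta(\omega)|^2\,d\omega}{1+a^2-2a\cos\omega},\qquad \hat\eta(\omega)=\sum_i\eta_i\sum_{t\in I_i}e^{\mathrm it\omega}. \tag{5}$$
In particular,
$$G(a)\succeq\tfrac14(1-a^2)\operatorname{diag}(N_i)\qquad(-1<a<1). \tag{6}$$

### A.1 Impossibility Proofs

**A.1.1 Complex Covariances.** The *tube* is the set of complex symmetric matrices with positive definite real part. It is convex. It is also closed under inversion, since $\operatorname{Re}\Sigma^{-1}=\Sigma^{-1}(\operatorname{Re}\Sigma)(\Sigma^{-1})^*$.

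Suppose $g$ is unbiased on a cone for a polynomial $f(A,Q)$. The data vector $z$ is a nondegenerate Gaussian, and a change of units multiplies its covariance by $s$. Hence $\int|g(z)|e^{-\epsilon|z|^2}dz<\infty$ for every $\epsilon>0$. The Gaussian integral of $g$ is therefore a holomorphic function of the covariance throughout the tube. In particular, $\mathbb E_\theta g$ is real analytic on the connected set $\Theta$, so $g$ is unbiased on all of $\Theta$.

Now take $C=0$ and $R=I$, so that the proxies are independent of the reports. Let $g_0(S)$ be the average of $g$ over the proxies. The function
$$\Phi(\Sigma)=\det(2\pi\Sigma)^{-1/2}\int g_0(S)\,e^{-S'\Sigma^{-1}S/2}\,dS$$
is holomorphic on the tube. Writing $\Sigma(A,Q)$ for the covariance of the reports, we have
$$\Phi(\Sigma(A,Q))=f(A,Q). \tag{7}$$

Below, $(A,Q)$ depends polynomially on a few variables, and $\Sigma$ is rational in them. Call a complex value of these variables *reachable* if a path joins it to a real value allowed by the model, with $\Sigma$ regular and in the tube along the path. By the identity theorem, (7) holds at every reachable value.

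We use the following observation to find paths.

**Rotation.** *Let $B(\rho)$, $0\le\rho\le1$, be a continuous family of complex symmetric matrices with $\operatorname{Im}B(\rho)\preceq0$. Suppose that for each $\rho$, either $\operatorname{Im}B(\rho)\prec0$ or $\operatorname{Re}B(\rho)\succ0$. Then for small $\epsilon>0$, every $(\epsilon+\mathrm i)B(\rho)$ is in the tube.*

Indeed, the real part is $\epsilon\operatorname{Re}B-\operatorname{Im}B$, which is positive definite wherever $\operatorname{Re}B\succ0$. The remaining values of $\rho$ form a compact set, on which $-\operatorname{Im}B$ is uniformly positive definite.

**A.1.2 Proof of Theorem 3.1.** By symmetry, consider the first diagonal entry. Take
$$A=\operatorname{diag}(a,0,\dots,0),\qquad Q=\operatorname{diag}(F(1-a)^2,1,\dots,1).$$
Then $\Sigma$ is the direct sum of $FH(a)$ and a constant positive definite matrix. The target is $a^s$ with $s\ge1$, or $F(1-a)^2$. By (7), it suffices to find two reachable pairs $(a,F)$ with equal $FH(a)$ and different targets. Let $d=\gcd(N_1,\dots,N_k)$.

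Suppose $d$ is even. By (3), $H$ is regular at $-1$ and $H(-1)=2\operatorname{diag}(N_i)=2H(0)$. So $H$ is positive definite on $[-1,0]$, and $(-1,\tfrac12)$ is reachable. It gives the same matrix as $(0,1)$, and the targets differ.

Suppose $d$ is odd, and let $\zeta=e^{2\pi\mathrm i/d}$. By (3), $H(\zeta)=H(0)\succ0$. By (5), for real $\eta$ and $|a|<1$,
$$\eta'H(a)\eta=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat\eta(\omega)|^2\,d\omega}{1+2(1-\cos\omega)\,a/(1-a)^2}.$$
If also $\operatorname{Im}a>0$, then $(1-a)^2/a=a+a^{-1}-2$ has negative imaginary part. The denominator above then has positive imaginary part for $\omega\neq0$. Thus
$$\operatorname{Im}H(a)\prec0\qquad(|a|<1,\ \operatorname{Im}a>0). \tag{8}$$
Rotation applies to $B(\rho)=H(\rho\zeta)$. Keeping $a=0$, move $F$ along a segment from $1$ to $\epsilon+\mathrm i$. Then move $a$ along the radius from $0$ to $\zeta$. This shows that $(0,\epsilon+\mathrm i)$ and $(\zeta,\epsilon+\mathrm i)$ are both reachable. They give the same matrix, while $\zeta^s\ne0$ and $(1-\zeta)^2\ne1$. ∎

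**A.1.3 Proof of Theorem 3.4.** Let $\zeta=e^{2\pi\mathrm i/N}$.

(a) By Theorem 3.1, the long gap has an index $i_0\le k$. By (3), $H(\zeta)$ is diagonal. It agrees with $H(0)$ except that entry $i_0$ is multiplied by
$$z=1-\frac{2\zeta}{(N+1)(1+\zeta)},\qquad \delta:=|z-1|=\frac1{(N+1)\cos(\pi/N)}<1.$$
So $\operatorname{Re}H(\zeta)\succ0$. By (8) and Rotation, $(\zeta,\epsilon+\mathrm i)$ is reachable. By convexity of the tube, so is $(\zeta,1)$. Hence $\Phi(H(\zeta))-\Phi(H(0))=\zeta$.

Let $\theta_0=(0,0,1,I)$, under which $u=S_{i_0}/\sqrt{N+1}$ is standard normal. The last identity reads
$$\mathbb E_{\theta_0}[g\,(\Lambda-1)]=\zeta,\qquad \Lambda=z^{-1/2}e^{(1-1/z)u^2/2}.$$
Gaussian integration gives $\mathbb E\Lambda=1$ and $\mathbb E|\Lambda|^2=(1-\delta^2)^{-1/2}$. By Cauchy–Schwarz and $\mathbb E_{\theta_0}g=0$,
$$\operatorname{Var}_{\theta_0}g\ge\frac1{(1-\delta^2)^{-1/2}-1}\ge\frac2{\delta^2}-2\ge(N+1)^2-2>N^2.$$
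The variance is lower semicontinuous in $\theta$ by Fatou's lemma. So the strict bound holds in a neighborhood of $\theta_0$, which contains points with $A,C\ne0$.

(b) As in A.1.2, let all coordinates after the second be independent white noise. On the first two, take
$$A=\begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix},\qquad Q=qI,\qquad a_1=\alpha+\mathrm i\beta,\quad a_2=\alpha-\mathrm i\beta.$$
The stationary covariance is $qI/(1-a_1a_2)$. One fixed unitary matrix turns $A$ into $\operatorname{diag}(a_1,a_2)$ and $A'$ into $\operatorname{diag}(a_2,a_1)$. So the report covariance of these two coordinates is unitarily similar to $q(K\oplus K')$, where
$$K_{ij}=\sum_{s\in I_i}\sum_{t\in I_j}c(s-t),\qquad c(h)=\frac{a_1^h}{1-a_1a_2},\quad c(-h)=\frac{a_2^h}{1-a_1a_2}\quad(h\ge0).$$

Set $(a_1,a_2)=(\rho\zeta,\rho\zeta^2)$ and $\phi=3\pi/N\in(0,\pi)$. Let $B(\rho)$ be this covariance at $q=-e^{\mathrm i\phi}$. For $\rho<1$,
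$$q\sum_hc(h)e^{-\mathrm ih\omega}=\Big(2\rho\cos(\omega+\pi/N)-e^{-\mathrm i\phi}-\rho^2e^{\mathrm i\phi}\Big)^{-1}.$$
The bracket has imaginary part $(1-\rho^2)\sin\phi>0$. So $(qK-(qK)^*)/2\mathrm i\prec0$, and likewise for $qK'$. Since $B$ is symmetric, $\operatorname{Im}B=(B-B^*)/2\mathrm i\prec0$.

At $\rho=1$, each off-diagonal entry of $K$ contains a complete geometric sum over a gap of length $N$, and so vanishes. The diagonal entries equal $N/((1-a_1)(1-a_2))$, with $1/(1-a_1a_2)$ added for the long gap. Thus $B(1)=qK\otimes I_2$ is diagonal, with entries
$$\frac{N}{4\sin(\pi/N)\sin(2\pi/N)},\qquad\text{plus }\frac1{2\mathrm i\sin\phi}\text{ for the long gap.}$$
Hence $\operatorname{Re}B(1)\succ0$. By Rotation, $(a_1,a_2,q)=(\zeta,\zeta^2,-(\epsilon+\mathrm i)e^{\mathrm i\phi})$ is reachable, by first moving $q$ with $A=0$ and then moving $\rho$.

Replacing $\beta$ by $-\beta$ conjugates each $2\times2$ block of the covariance by $\operatorname{diag}(1,-1)$. This keeps the path in the tube and leaves its final matrix unchanged. It changes the sign of $A_{12}=\beta=(\zeta-\zeta^2)/2\mathrm i\ne0$, contradicting (7). ∎

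### A.2 Construction Proofs

Here $n=1$, and the calendar is coprime with positive rate. Call a function of $(A,Q)$ *renewable of order $l$* if, for every $\tau$, some homogeneous polynomial $Z$ of degree $2l$ in finitely many reports has $\mathbb E_\theta[Z\mid\mathcal F_\tau]$ equal to that function for all $\theta$.

The renewable functions of a given order form a vector space. A product of renewable functions is renewable, and the orders add. To see this, choose the second polynomial for a time beyond $\tau$ and beyond all days used by the first, and condition twice.

**A.2.1 Proof of Theorem 3.2.** By linearity, take $\varphi=A^sQ^p$. Choose $j\ge1$ so that Lemma A.4 holds from order $j$ on. This choice does not depend on $X$. Lemma A.3(a) then supplies $X$, of dimension $L=4(j+r)+1$.

Each coefficient of $\varphi V_\xi^j$, as a polynomial in $\xi$, is $\Gamma^r$ times a polynomial in $A$. So Lemma A.4 supplies $M_\xi$. We take $Z_{j,\xi}=1$. For $l>j$ the coefficients of $V_\xi^{l-j}$ are renewable, which supplies $Z_{l,\xi}$.

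The estimator (4) is a rational function of finitely many reports. Each $|T_l|$ is at most $|X|^{-2l}$ times a polynomial in the reports. Since $4l<L$ and $X$ is nondegenerate, Hölder's inequality gives finite variance.

To find the mean, let $\xi$ be an auxiliary standard Gaussian vector in $\mathbb R^L$. We have
$$\mathbb E_\xi e^{\mathrm it\xi'x}=e^{-t^2|x|^2/2},\qquad -\log|x|=\int_0^\infty\big(e^{-t^2|x|^2/2}-e^{-t^2/2}\big)\frac{dt}t.$$
Differentiating gives, for $|\alpha|=2l$ and $x\neq0$,
$$(-1)^{l+1}\partial^\alpha\log|x|=\int_0^\infty t^{2l-1}\,\mathbb E_\xi\big[\xi^\alpha e^{\mathrm it\xi'x}\big]\,dt.$$
The inner expectation is a polynomial in $tx$ times $e^{-t^2|x|^2/2}$. So the integral of the absolute value is $O(|x|^{-2l})$, and Fubini's theorem applies. Conditioning on $\mathcal F_\tau$ to remove $Z_{l,\xi}$, we get
$$\mathbb E_\theta T_l=\frac1{2^{l-1}(l-1)!}\int_0^\infty t^{2l-1}\,\mathbb E_\xi\Big[V_\xi^{l-j}\,\mathbb E_\theta\big[M_\xi e^{\mathrm it\xi'X}\big]\Big]dt.$$
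Completing the square gives
$$\mathbb E_\theta\big[M_\xi e^{\mathrm it\xi'X}\big]=e^{-t^2V_\xi/2}\,\mathbb E_\theta M_\xi\big(S+\mathrm it\operatorname{Cov}(S,\xi'X)\big)=e^{-t^2V_\xi/2}\sum_{h=0}^rc_h(\xi)\,t^{2h}.$$
Odd powers of $t$ drop out because odd Gaussian moments vanish. The polynomial $c_h$ is homogeneous of degree $2j+2h$ and does not depend on $l$. Also $c_0=\varphi V_\xi^j$.

Since $V_\xi$ is positive definite in $\xi$, each ratio $c_h/V_\xi^{j+h}$ is bounded. We may therefore integrate in $t$ first, obtaining
$$\mathbb E_\theta T_l=\varphi+\sum_{h=1}^r l(l+1)\cdots(l+h-1)\;2^h\,\mathbb E_\xi\big[c_h/V_\xi^{j+h}\big].$$
The right side is a polynomial in $l$ of degree at most $r$, with value $\varphi$ at $l=0$. The weights in (4) are the Lagrange weights that recover this value from $l=j,\dots,j+r$. Hence $\mathbb E_\theta\hat\varphi=\varphi$. ∎

**A.2.2 Proof of Theorem 3.3.** In a Bernoulli calendar, almost surely every finite pattern of dates occurs with positive density, by the ergodic theorem. So Theorem 3.2 applies to both kinds of calendar.

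Let $g$ be its estimator of $A$ or $Q$, using the dates $P=\{t_0,\dots,t_{k_0}\}$. In both cases, the shifts $t$ for which $t+P$ lies in the calendar have positive density. Each such shift of $g$ is a function of the reports, and is unbiased by stationarity. Average those available by day $t_k$. Their number is at least a constant times $k$.

Gebelein's inequality [5] states that square-integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. By the Markov property, two shifts of $g$ whose windows are $h$ days apart thus have correlation at most $|A|^h$. The average has variance $O(1/k)$.

For $C$ and $R$, use the regression from [4] of $N_i^{-1/2}\sum_{t\in I_i}y_t$ on $\tilde S_i=N_i^{-1/2}S_i$. Given the reports, its errors are independent $\mathcal N(0,R)$. So $\hat C$ is conditionally $\mathcal N(C,R/|\tilde S|^2)$, and $\hat R_{ii}\sim R_{ii}\chi^2_{k-1}/(k-1)$. By (6), $\operatorname{Cov}\tilde S\succeq QI/4$. Hence $\mathbb E|\tilde S|^{-2}\le4/(Q(k-2))$ for $k\ge3$, which completes the proof. ∎

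**A.2.3 Lemmas.** Fix $k\ge4$ with $\gcd(N_1,\dots,N_k)=1$. For $\eta\in\mathbb C^k$, put $q_\eta(a)=\eta'G(a)\eta$. A dot denotes $d/da$.

**LEMMA A.1 (SEPARATION).** *(a) For every $b\in\mathbb C$, some $\eta$ satisfies $q_\eta(b)=0\ne\dot q_\eta(b)$. (b) For distinct $b,c\in\mathbb C$, the matrices $G(b)$ and $G(c)$ are linearly independent.*

*Proof:* **The points $\pm1$.** We have $G(1)=\nu\nu'$ with $\nu_i=N_i$, and $G(-1)=\sigma\sigma'$ with $\sigma_i=\sum_{t\in I_i}(-1)^t$. Some gap is odd, so $\sigma\ne0$. Moreover $\sigma$ has either a zero entry or entries of both signs. So these two rank-one matrices are independent. For (a) at $b=\pm1$, take a real $\eta\ne0$ with $q_\eta(b)=0$. The zero is simple by (6).

**Identities at other points.** Away from $\pm1$ we may replace $G$ by $H$. Call an index $i$ *silent at $b$* if $b=0$ or $b^{N_i}=1$. By (3), a silent index has $H_{ii}=N_i$. An off-diagonal entry vanishes exactly when one of its indices is silent.

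If no index is silent, write $\alpha_i=b^{N_i}$. Then
$$\frac{H_{13}H_{24}}{H_{12}H_{34}}=\alpha_2\alpha_3,\qquad \frac{H_{13}}{H_{12}}=\frac{\alpha_2-\alpha_2\alpha_3}{1-\alpha_2},\qquad \frac{H_{i,i+1}}{H_{i-1,i}}=\frac{1-\alpha_{i+1}}{1-\alpha_{i-1}}. \tag{9}$$
On the unit circle $\kappa$ is purely imaginary. So if in addition $\alpha_2\alpha_3=1$, then $\alpha_3=\bar\alpha_2$ and
$$H_{23}\in\mathrm i\mathbb R\setminus\{0\},\qquad \operatorname{Re}(H_{22}+H_{33})=N_2+N_3. \tag{10}$$

**Part (a) for $b\ne\pm1$.** We show that $H(b)$ has rank at least two and that $\dot H(b)$ is not a multiple of it. This suffices. A quadratic form of rank at least two has no repeated factor, so any quadratic form vanishing on its zero set is a multiple of it.

- If $b=0$, then $H=\operatorname{diag}(N_i)$ and $\dot H_{12}=1$.
- Suppose $b\ne0$ and $i$ is silent. By coprimality some $j$ is not silent, and $H_{ij}$ has a simple zero at $b$. The only nonzero entry in row $i$ is $H_{ii}$. Among the other indices, either one is silent or two are not, so the complementary block is nonzero.
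- Suppose no index is silent. The first ratio in (9) has nonzero derivative, so $\dot H$ is not a multiple of $H$. If $H$ had rank one, that ratio would equal $1$, so $|b|=1$. Then $H_{22}=H_{12}H_{23}/H_{13}=\kappa(1-\alpha_2)^2/\alpha_2$ would be purely imaginary, as would $H_{33}=H_{23}H_{34}/H_{24}$. This contradicts (10).

**Part (b).** By comparing ranks, we may assume $b,c\ne\pm1$. Suppose $H(b)=\mu H(c)$. We show $b=c$.

First consider the special case in which $\mu=1$ and each of $b,c$ is zero or on the unit circle. The diagonal entries give
$$\kappa(b)(1-b^{N_i})=\kappa(c)(1-c^{N_i})\quad\text{for all }i.$$
If one point is zero, coprimality forces the other to be zero. Otherwise $\kappa(b)/\kappa(c)$ is real and nonzero. A line through $1$ meets the unit circle in at most one other point, so $b^{N_i}=c^{N_i}$ for all $i$. Coprimality gives $b=c$.

Now suppose some off-diagonal entry vanishes. Then each of $b,c$ has a silent index, and so is zero or on the circle. If the matrices are not diagonal, their common zero pattern determines the silent indices. If they are diagonal, each point has at most one index that is not silent. Either way some index is silent at both points. So $\mu=1$, and the special case applies.

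Finally suppose no off-diagonal entry vanishes. Put $\beta_i=c^{N_i}$. By (9), $\alpha_2\alpha_3=\beta_2\beta_3=:u$. If $u=1$, both points lie on the circle, and (10) shows first that $\mu$ is real and then that $\mu=1$. The special case applies again. If $u\ne1$, the map $\alpha\mapsto(\alpha-u)/(1-\alpha)$ is injective, so $\alpha_2=\beta_2$ and $\alpha_3=\beta_3$. The last ratio in (9) then gives $\alpha_i=\beta_i$ for all $i$, so $b=c$. ∎

**LEMMA A.2 (INTERPOLATION).** *For every $e\ge1$ there is $j_0$ such that, for all $j\ge j_0$ and all $\chi\in\mathbb C[a]$ of degree $e$, the polynomials $q_\eta^j$, $\eta\in\mathbb R^k$, span $\mathbb C[a]/(\chi)$.*

*Proof:* We use a version of the known independence of high powers, cf. [12]. Let $B_i,\psi_i$, $1\le i\le s$, be nonzero rational functions of one variable, of degree at most $\Delta$, with no two $\psi_i$ proportional. Then
$$\sum_iB_i\psi_i^j\ne0\quad\text{for all $j$ above a bound depending only on $s$ and $\Delta$.} \tag{11}$$
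This is clear for $s=1$. For larger $s$, divide a vanishing sum by its last term, which at most doubles the degrees. Keep the names $B_i,\psi_i$ for the quotients, and differentiate. This leaves $s-1$ terms, with coefficients $dB_i+jB_i\,d\psi_i/\psi_i$, where $d$ denotes the derivative. Their degrees are bounded in terms of $\Delta$ alone. They are nonzero for $j>2\Delta$, because $B_i\psi_i^j$ is then nonconstant. Induction proves (11).

Suppose the span is proper for some $j\ge e$. Then a nonzero functional
$$f\mapsto\sum_{i=1}^s\sum_{h=0}^{r_i}c_{ih}f^{(h)}(b_i)$$
annihilates every $q_\eta^j$. Here the $b_i$ are distinct roots of $\chi$, $s\le e$, $r_i<e$ and $c_{ir_i}\ne0$. This is a polynomial identity in $\eta$, so it also holds for complex $\eta$.

The $i$-th term equals $q_\eta(b_i)^{j-r_i}U_i(\eta)$, where $U_i$ is a polynomial of degree at most $2e$. At the vector from Lemma A.1(a) for $b_i$,
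$$U_i(\eta)=c_{ir_i}\frac{j!}{(j-r_i)!}\,\dot q_\eta(b_i)^{r_i}\ne0.$$
By Lemma A.1(b), the forms $q_\eta(b_i)$ are nonzero and pairwise nonproportional. Restrict $\eta$ to a generic affine line, which preserves these properties and keeps each $U_i$ nonzero. With $\psi_i=q_\eta(b_i)$ and $B_i=U_i/\psi_i^{r_i}$, (11) bounds $j$ in terms of $e$ alone. ∎

**LEMMA A.3 (RENEWAL).** *(a) For every $L$ there is a nondegenerate vector $X\in\mathbb R^L$, linear in the reports, all of whose covariance entries are renewable of order one. (b) There are $l,D\ge1$ and a nonzero $\chi\in\mathbb R[a]$ such that $\Gamma^l\chi(A)A^{Di}$ is renewable of order $l$ for every $i\ge0$.*

*Proof:* For a linear form $W$ in the states, let $W^{[h]}$ be its shift by $h$ days. If $W$ involves only days after $\tau$, then $\mathbb E[W^{[h]}\mid\mathcal F_\tau]=A^h\,\mathbb E[W\mid\mathcal F_\tau]$. Gaussian conditional covariances are not random. So for two such forms,
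$$Z=W^{[h]}\,\tilde W-W\,\tilde W^{[h]}\quad\text{satisfies}\quad\mathbb E[Z\mid\mathcal F_\tau]=\mathbb EZ. \tag{12}$$

For a finite set $P$ of nonnegative integers, let $O(P)$ be the set of $t\ge0$ for which $t+P$ lies in the calendar. Call $P$ *frequent* if $O(P)$ has positive upper density. By hypothesis, $\{0\}$ is frequent.

If $P$ is frequent, then so is $P+\{0,h,2h\}$ for some $h\ge1$. To see this, let $\delta$ be the upper density of $O(P)$. Roth's theorem [14] gives $b$ such that any set of at least $\delta b/2$ among $b$ consecutive integers contains a nontrivial three-term progression. Cut the integers into blocks of length $b$. The blocks containing that many points of $O(P)$ have upper density at least $\delta/2$. One of the finitely many steps $h<b$ then serves a set of blocks of positive upper density.

(a) By iterating and passing to a subset, find a frequent $P$ with $L+1$ elements. Choose $h$ for it as above. For $t\in O(P+\{0,h,2h\})$, let $W\in\mathbb R^L$ list the totals of the state between consecutive dates of $t+P$. The entries of $W$, $W^{[h]}$ and $W^{[2h]}$ are sums of reports.

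For one fixed $t$, put $X=W^{[2h]}-W$. If $\xi\ne0$, the last day appearing in $\xi'W^{[2h]}$ is not cancelled, so $X$ is nondegenerate. For any admissible $t\ge\tau$, apply (12) to $Y=\xi'W$ and $Y^{[h]}$. By stationarity,
$$\mathbb E\big[(Y^{[h]})^2-YY^{[2h]}\,\big|\,\mathcal F_\tau\big]=\tfrac12\operatorname{Var}(\xi'X).$$
Polarization gives the covariance entries.

(b) Choose $h$ such that $O=O(\{0,h,2h\})$ has upper density $\delta>0$. Let $E$ be the set of $e\ge2h$ for which $O\cap(O-e)$ is infinite. For $e\in E$, take $t\ge\tau$ with $t,t+e\in O$. Apply (12) to $W=x_{t+1}+\dots+x_{t+h}$ and $\tilde W=W^{[e]}$. This shows that
$$\Gamma\,(1+A+\dots+A^{h-1})^2(1-A^{2h})\,A^{e-2h+1} \tag{13}$$
is renewable of order one.

A standard argument shows that $E$ has bounded gaps. A family of translates $O-e_i$ with pairwise finite intersections has at most $1/\delta$ members. Take a maximal family. Every $O-e$ meets some member in an infinite set, so $e-e_i\in E$ for some $i$ whenever $e$ is large.

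Let $E_0=E-\min E$ and $D=\gcd E_0$. Every multiple of $D$ from some $b_0$ on is a finite sum of elements of $E_0$. Given such a multiple $u$, subtract the largest element of $E_0$ not exceeding $u-b_0$. The remainder is a multiple of $D$, is at least $b_0$, and is bounded independently of $u$. Since $0\in E_0$, there is one $l$ such that every such $u$ is a sum of exactly $l$ elements of $E_0$. Multiplying $l$ functions of the form (13) proves (b). ∎

**LEMMA A.4 (MOMENTS).** *For all large $j$, the following holds for every $f\in\mathbb R[a]$. Some homogeneous polynomial of degree $2j$ in finitely many reports has mean $\Gamma^jf(A)$ for all $\theta$.*

*Proof:* Allow complex coefficients, and take real parts at the end. Let $\mathcal H_j$ be the space of attainable $f$, and let $\mathcal P_j$ be the span of the $q_\eta^j$ with $\eta$ real. Since $\mathbb E(\eta'S)^{2j}=(2j-1)!!\,\Gamma^jq_\eta(A)^j$, we have $\mathcal P_j\subseteq\mathcal H_j$.

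Take $l,D,\chi$ from Lemma A.3(b). Multiplying $(\eta'S)^{2(j-l)}$ by the polynomials given there, with $\tau=t_k$, shows that
$$\chi\cdot\mathbb C[a^D]\,\mathcal P_{j-l}\subseteq\mathcal H_j.$$
The quotient $\mathcal M=\mathbb C[a]/\mathbb C[a^D]\mathcal P_{j-l}$ is a finitely generated module over the principal ideal domain $\mathbb C[a^D]$. For large $j$, Lemma A.2 applies to all the polynomials $a^D-c$ at once. It gives $\mathcal M=(a^D-c)\mathcal M$ for every $c\in\mathbb C$. By the structure theorem for such modules, $\mathcal M=0$.

Therefore $\mathcal H_j$ contains the whole ideal $(\chi)$. For large $j$, Lemma A.2 also gives $\mathcal P_j+(\chi)=\mathbb C[a]$. Hence $\mathcal H_j=\mathbb C[a]$. ∎
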